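# A SHARP THRESHOLD FOR INFEASIBILITY DETECTION BY THE POTENTIAL REDUCTION HOMOGENEOUS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential reduction homogeneous algorithm has a parameter $\rho$ that fixes the centering weight $\bar n/\rho$ of its Newton direction, where $\bar n$ is the dimension of the homogeneous model. Under a scaled Lipschitz condition it converges linearly however large $\rho$ is. We show that on infeasible problems with nonlinear constraints there is a threshold at $\rho=2\bar n$. We treat smooth infeasible convex programs whose constraint functions have a strongly convex sum and no common minimizer. Free variables are split, and step sizes come from a line search below a sufficiently small cap. The number of iterations needed to bring the complementarity below $\epsilon$, as the usual infeasibility test requires, is $\Theta(\log(1/\epsilon))$ for $\rho<2\bar n$ and $O(\log^2(1/\epsilon))$ for $\rho=2\bar n$. For $\rho>2\bar n$ it is $\Theta(\epsilon^{-(\rho-2\bar n)/(\rho-\bar n)})$ from almost every starting point. The constants depend on the problem, the start and the parameters. The slow runs enter a region where the lower bound holds for all step sizes in $(0,1]$ that keep the iterates positive. For all but finitely many $\rho>2\bar n$, the slow rate also occurs from the standard start on a problem with one variable and two quadratic constraints.

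**Key words.** convex programs, infeasibility detection, homogeneous algorithms, potential reduction, interior point methods

**AMS subject classifications.** 90C25, 90C33, 90C51, 90C60

## 1. Introduction.

We study the homogeneous interior point method on the convex program

$$\min\ g_0(u)\quad\text{s.t.}\quad g_i(u)\le0,\ i=1,\dots,m,\quad u\in R^\ell, \tag{1.1}$$

when it has no feasible point. We write $g=(g_1;\dots;g_m)$ and make the following assumption throughout.

**Assumption 1.1.** The functions $g_0,\dots,g_m$ are convex and of class $C^4$, the sum $g_1+\dots+g_m$ is strongly convex, and (1.1) is infeasible.

Potra and Ye [11] analyzed potential reduction for monotone complementarity problems of dimension $n$. They assumed a scaled Lipschitz condition (SLC) and took the potential parameter in the range $n+\sqrt n\le\rho\le2n$. A related smoothness condition was used by Jansen *et al.* [9]. Andersen and Ye [1, 2] introduced a homogeneous model, of dimension $\bar n=n+1$, that needs no feasible start and exposes infeasibility.

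Huang and Mehrotra [8] combined the two approaches. They proved a constant decrease of their potential function under SLC, and pointed out that their theorem admits larger $\rho$ than that of [11]. They also tested the method on infeasible problems obtained by adding a cut on the objective. If the objective is smooth and strongly convex, such a problem, written in the form (1.1), satisfies Assumption 1.1. However, SLC fails as soon as one constraint is nonlinear (see Section 2). This leaves a question. How fast does the method detect infeasibility of a nonlinear convex program, and is a large $\rho$ still harmless?

We answer it for the theoretical direction and the nonlinear update of [8], with $u$ split into two nonnegative parts. The step size is found by a line search below a sufficiently small cap. Let $N(\epsilon)$ be the number of iterations until the average complementarity $\mu$ is at most $\epsilon$. If $g_1,\dots,g_m$ have no common minimizer, then as $\epsilon\to0$,

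$$N(\epsilon)=\begin{cases}\Theta(\log(1/\epsilon)),&\rho<2\bar n,\ \text{every start},\\ O(\log^2(1/\epsilon)),&\rho=2\bar n,\ \text{every start},\\ \Theta\big(\epsilon^{-(\rho-2\bar n)/(\rho-\bar n)}\big),&\rho>2\bar n,\ \text{almost every start}.\end{cases}$$

If they have a common minimizer, convergence is linear for every $\rho$. Thus the slow rate needs no specially built instance. It occurs on every problem in the class, apart from this degenerate case. Once a run has reached the slow region, removing the cap does not help. These statements concern the stopping test of [8, Section 4.6], which requires $\mu$ to be small. They are not lower bounds for deciding feasibility by other means.

The closest earlier result that we know is due to Tütüncü [14]. For linear programs, he showed that continuous potential reduction trajectories arrive tangent to the central path if $\rho<2n$, and tangent to the optimal face if $\rho>2n$. That the large variables of a primal-dual method recenter along the optimal face is also known; see Bonnans and Gonzaga [3]. Neither effect prevents linear convergence on linear problems. We show that at an infeasibility certificate, where the homogeneous map is not differentiable, they force the steps to zero. This resembles the Maratos effect [10].

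Fast local convergence is known for solvable monotone problems under regularity assumptions [15]. Infeasibility detection by methods outside the homogeneous framework is studied in [4, 5, 7]. We know of no earlier rate, upper or lower, for the present algorithm under Assumption 1.1.

Section 2 describes the algorithm. Section 3 analyzes one step near the limiting certificate. The rates are proved in Section 4, and Section 5 discusses their scope.

## 2. Homogeneous formulation.

Let $x=(b;a;y;\tau)$ and $s=(s_b;s_a;z;\kappa)$ lie in $R^{\bar n}_{++}$, where $\bar n=2\ell+m+1$. Put

$$u=(b-a)/\tau,\qquad P=\tau\nabla g_0(u)+\nabla g(u)^Ty,$$

where $\nabla g$ is the $m\times\ell$ Jacobian. The homogeneous map of [2] for the optimality conditions of (1.1) is

$$F(x)=\big(P;\ -P;\ -\tau g(u);\ y^Tg(u)-u^TP\big).$$

It is monotone and satisfies $x^TF(x)=0$ [2]. We write $X=\mathrm{diag}(x)$, and similarly for other vectors. The vector of ones is $e$, and $\circ$ is the componentwise product.

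SLC asks that $\|X(F(x+h)-F(x)-\nabla F(x)h)\|_1\le\nu(\beta)h^T\nabla F(x)h$ whenever $\|X^{-1}h\|_\infty\le\beta<1$. Take $\tau=1$ and $h=(t\xi;0;\beta y_ie_i;0)$, and let $t\to0$. The first block of the remainder is $t\beta y_i\nabla^2g_i(u)\xi+O(t^2)$, while the right side is $O(t^2)$. Hence SLC forces every constraint to be affine.

### 2.1. The potential reduction algorithm.

Let $r=s-F(x)$ and $\mu=x^Ts/\bar n$. For $\rho>\bar n$, the potential function of [8] is

$$\Phi_\rho(x,s)=\frac\rho2\log\big\{(x^Ts)^2+\|r\|^2\big\}-\sum_j\log x_js_j .$$

Set

$$\gamma=\frac{\bar n}{\rho},\qquad\eta=1-\gamma,\qquad\theta=\frac\gamma\eta=\frac{\bar n}{\rho-\bar n}.$$

Then $\rho>2\bar n$ means $\theta<1$, and $1-\theta=(\rho-2\bar n)/(\rho-\bar n)$. The theoretical direction and the nonlinear update are

$$d_s-\nabla F(x)d_x=-\eta r,\qquad Xd_s+Sd_x=\gamma\mu e-Xs, \tag{2.1}$$

$$x^+=x+\alpha d_x,\qquad s^+=F(x^+)+(1-\alpha\eta)r. \tag{2.2}$$

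They give $r^+=(1-\alpha\eta)r$ and $\mu^+=(1-\alpha\eta)\mu$; see [2] or [8, Lemma 2.3]. A *run* is any sequence of positive pairs generated by (2.1)–(2.2) with step sizes $\alpha_k\in(0,1]$.

Fix a start $(x^0,s^0)>0$ and let $\bar r=r^0/\mu^0$, with blocks $\bar r_b,\bar r_a,\bar r_y,\bar r_\tau$. Every run from this start stays in

$$\mathcal M=\{(x,s)>0:\ s=F(x)+\mu\bar r,\ \ \mu=x^Ts/\bar n\le\mu^0\}.$$

The weights $w=Xs/\mu$ lie in $\Sigma=\{w>0:e^Tw=\bar n\}$. On $\mathcal M$,

$$\Phi_\rho=(\rho-\bar n)\log\mu+\Psi(w)+\text{const},\qquad\Psi(w)=-\sum_j\log w_j\ge0. \tag{2.3}$$

The safeguard on $\Phi_{\bar n}$ in [8] is therefore a bound on $\Psi$.

> **Algorithm 1.** Potential reduction along the theoretical direction.
>
> *Input:* $(x^0,s^0)>0$, $\rho>\bar n$, $K>\Psi(w^0)$, and a cap $\bar\alpha\in(0,1]$.
>
> At each iteration, solve (2.1). Take the step (2.2) that minimizes $\Phi_\rho(x^+,s^+)$ over $\alpha\in[0,\bar\alpha]$, subject to $(x^+,s^+)>0$ and $\Psi(w^+)\le K$.

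A small cap plays the role of the small constant $\beta$ in the step size of [8, (3.2)]. Below, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the problem, the start and $\rho$, but not on the current point or step size.

### 2.2. Weighted paths and potential reduction.

Regard $s=F(x)+\mu\bar r$ and $w=Xs/\mu$ as functions of $(x,\mu)$. A dot denotes the derivative in the direction $(\dot x,\dot\mu)=(d_x,-\eta\mu)$. By (2.1),

$$\dot s=d_s,\qquad\dot w=\gamma(e-w). \tag{2.4}$$

The first part of the next lemma is standard; compare [2, 6].

**LEMMA 2.1.** *The set $\mathcal M$ is bounded, and $(w,\mu)$ maps it diffeomorphically onto $\Sigma\times(0,\mu^0]$. Fix $\mu_1\in(0,\mu^0)$. For small $\bar\alpha$, every run from $(x^0,s^0)$ with steps at most $\bar\alpha$ satisfies*

$$w^k-e=(\mu^k/\mu^0)^\theta(w^0-e)+O(\bar\alpha) \tag{2.5}$$

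*up to and including its first iterate with $\mu^k\le\mu_1$. The constant depends on $\mu_1$.*

*Proof.* Monotonicity and $x^TF(x)=0$ give $x^TF(x^0)+(x^0)^TF(x)\le0$. Since $x^T\bar r=\bar n$ on $\mathcal M$, this reads $x^Ts^0+s^Tx^0\le\bar n(\mu+\mu^0)$. So $\mathcal M$ is bounded.

The map $T(x,s)=(Xs,s-F(x))$ has a nonsingular Jacobian on the open orthant, because $\nabla F+X^{-1}S$ is positive definite. It is also injective. Indeed, two points with the same image satisfy $(x-x')^T(s-s')\ge0$, while each term $(x_j-x_j')(s_j-s_j')$ is negative unless $x_j=x_j'$. The set of attained pairs $(w,\mu)$ is thus relatively open in $\Sigma\times(0,\mu^0]$. It is relatively closed because $\mathcal M$ is bounded, so it is the whole set.

Finally, (2.2) is Euler's method for $(\dot x,\dot\mu)=(d_x,-\eta\mu)$. By (2.4), the exact solution has $\mu=\mu^0\exp(-\eta t)$ and $w-e=\exp(-\gamma t)(w^0-e)$. The error bound for Euler's method on a finite interval gives (2.5). □

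In particular, $\{\mu\ge\mu_1,\ \Psi\le K\}$ is a compact subset of $\mathcal M$, so the minimum in Algorithm 1 is attained.

**LEMMA 2.2.** *Let $\Lambda(\mu)\ge1$ be nonincreasing. Suppose that at every iterate of Algorithm 1, and for all $\alpha\in[0,c]$, we have $x^+>0$ and*

$$w^+=w+\alpha\gamma(e-w)+O(\alpha^2\Lambda(\mu)). \tag{2.6}$$

*Then each iteration reduces $\Phi_\rho$ by at least $c'/\Lambda(\mu)$, and*

$$N(\epsilon)\le C'\sum_{j\ge0:\ 2^j\epsilon<\mu^0}\Lambda(2^j\epsilon).$$

*Here $c'$ and $C'$ also depend on $K$ and $\bar\alpha$.*

*Proof.* Write $w^+=(1-\alpha\gamma)w+\alpha\gamma(e+v)$. Then $e^Tv=0$ and $\|v\|\le C\alpha\Lambda$. Take $\alpha=c''/\Lambda$, with $c''\le\min\{c,\bar\alpha\}$ so small that $\|v\|^2\le\min\{1/4,K,(\rho-\bar n)\eta/2\}$. Then $w^+>0$ and $\Psi(e+v)\le\|v\|^2$. By convexity,

$$\Psi(w^+)\le(1-\alpha\gamma)\Psi(w)+\alpha\gamma\|v\|^2\le K.$$

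This step is admissible, and by (2.3) it reduces $\Phi_\rho$ by at least $(\rho-\bar n)\eta\alpha/2$. While $\mu\in(2^j\epsilon,2^{j+1}\epsilon]$, the potential stays in an interval of length $(\rho-\bar n)\log2+K$. The count follows. □

By (2.4) and compactness, the hypothesis always holds at iterates with $\mu\ge\mu_1$, for any fixed $\mu_1>0$. Only small $\mu$ needs further study.

## 3. The iteration near the limiting certificate.

### 3.1. Rescaled coordinates.

We divide the vanishing variables by $\mu$, a device familiar from the study of limiting central paths [13]. Let $\sigma=\tau/\mu$ and $q=(u,\sigma,a,y)$, so that $x=(a+\mu\sigma u;\,a;\,y;\,\mu\sigma)$. Define

$$W=(W_a;W_y;W_\tau)=\big(\tfrac12(w_a+w_b);\,w_y;\,w_\tau\big),\qquad\omega=W-e,\qquad\Delta=\|\omega\|+\mu.$$

Substitution gives

$$\begin{aligned}P&=\mu\sigma\nabla g_0(u)+\nabla g(u)^Ty,\\ W_a&=\tfrac12\big[a\circ(\bar r_a+\bar r_b)+\sigma u\circ(P+\mu\bar r_b)\big],\\ W_y&=y\circ(\bar r_y-\sigma g(u)),\\ W_\tau&=\sigma\big(y^Tg(u)-u^TP+\mu\bar r_\tau\big).\end{aligned} \tag{3.1}$$

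Thus $\Gamma(q,\mu)=(P;W)\in R^{\bar n}$ is of class $C^3$, also at $\mu=0$. The remaining weights are determined by

$$w_a=a\circ(\bar r_a-P/\mu). \tag{3.2}$$

We have $s_a+s_b=\mu(\bar r_a+\bar r_b)$. Hence $\bar r_a+\bar r_b>0$, and positivity alone gives

$$s_a,\ s_b,\ P=O(\mu)\quad\text{on }\mathcal M. \tag{3.3}$$

**LEMMA 3.1.** *The equation $\Gamma(q,0)=(0;e)$ has exactly one solution $q^*$ with $\sigma,a,y>0$. The matrix $D=\partial_q\Gamma(q^*,0)$ is nonsingular. All points of $\mathcal M$ with $\Delta$ sufficiently small satisfy $\|q-q^*\|\le C\Delta$.*

*Proof.* The function $\max_ig_i$ is coercive and positive, so its minimum $c_0$ is positive. If finitely many finite convex functions are never all negative, then some convex combination of them is nonnegative everywhere [12, Theorem 21.1]. Apply this to the functions $g_i-c_0$. Adding a small multiple of $\sum_ig_i$, which is bounded below, and rescaling, we obtain $\bar y>0$ with $\bar y^Tg\ge1$ everywhere. Since $z=\mu\bar r_y-\tau g(u)$,

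$$\bar y^Tz+\tau\le\mu\,\bar y^T\bar r_y .$$

Suppose $\|\omega\|\le1/2$. The last inequality gives $\sigma\le C$ and $y_i\ge c$. Boundedness of $\mathcal M$ bounds $a$ and $y$, and gives $\sigma=W_\tau/\kappa\ge c$. The function $\tau g_0+y^Tg$ is then uniformly strongly convex, and its gradient is bounded both at $u$ and at $0$. So $u$ is bounded. By Lemma 2.1 there are sequences in $\mathcal M$ with $\Delta\to0$. Along any of them $q$ is bounded, and each limit point is a solution of the required kind.

For uniqueness, let $u(y)$ minimize $y^Tg$ for $y>0$, and let $\psi(y)$ be the minimum value. Then $\psi$ is concave and $\nabla\psi(y)=g(u(y))$. At a solution, $u=u(y)$, $\sigma=1/\psi(y)$, and $a$ is fixed by $W_a=e$. The equation $W_y=e$ says that $y$ is a stationary point of

$$\bar r_y^Ty-\log\psi(y)-\sum_i\log y_i .$$

This function is strictly convex on $\{y>0:\psi(y)>0\}$, so the solution is unique.

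Now evaluate $y$, $\sigma$, $g$, $A=\nabla g$ and $H=\sum_iy_i\nabla^2g_i\succ0$ at $q^*$. The system $Dh=(0;\omega)$ is equivalent to

$$\begin{aligned}Hh_u+A^Th_y&=0,&\tfrac12(\bar r_a+\bar r_b)\circ h_a&=\omega_a,\\ Y^{-1}h_y-Y(gh_\sigma+\sigma Ah_u)&=\omega_y,&h_\sigma/\sigma+\sigma g^Th_y&=\omega_\tau.\end{aligned} \tag{3.4}$$

Eliminating $h_u$ and $h_\sigma$ gives

$$Gh_y=Y^{-1}\omega_y+\sigma g\,\omega_\tau,\qquad G=Y^{-2}+\sigma^2gg^T+\sigma AH^{-1}A^T\succ0.$$

So $D$ is nonsingular. The last claim follows from the convergence $q\to q^*$ as $\Delta\to0$, the inverse function theorem, and (3.3). □

With the same values at $q^*$, define the linear map

$$B\omega=A^TG^{-1}(Y^{-1}\omega_y+\sigma g\,\omega_\tau). \tag{3.5}$$

The solution of (3.4) satisfies $Hh_u=-B\omega$. The map $B$ depends on the start only through $\bar r$, and does so continuously. It vanishes only if $A=0$. Hence **$B\ne0$ whenever $g_1,\dots,g_m$ have no common minimizer.**

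Near $q^*$ the ratio $\tau/\kappa=\mu\sigma^2/W_\tau$ is of order $\mu$. So $N(\epsilon)$ also governs the test on $\tau/\kappa$ in [8].

### 3.2. One step along the theoretical direction.

Let $\Pi$ be the projection of $q$ onto its coordinates $(u,\sigma)$. Put

$$\lambda=\frac{\alpha^2\eta}{1-\alpha\eta},\qquad R=P^+-P-\alpha\dot P,\qquad p=\|q-q^*\|.$$

**LEMMA 3.2.** *There is $\delta>0$ such that, at every point of $\mathcal M$ with $\Delta\le\delta$ and for every $\alpha\in[0,1]$, we have $x^+>0$, $\dot P=O(\mu)$, and*

$$\omega^+=(1-\alpha\gamma)\omega+O(\alpha^2\Delta), \tag{3.6}$$

$$R=\gamma\lambda B\omega+O\big(\alpha^2(\mu+\|\omega\|^2)\big), \tag{3.7}$$

$$p^+\le(1-\alpha\gamma)p+C\alpha(\mu+p^2), \tag{3.8}$$

$$w^+=w+\alpha\gamma(e-w)+O(\alpha^2+\|R\|/\mu). \tag{3.9}$$

*The constants, including $\delta$, are uniform for $\rho$ in compact subsets of $(\bar n,\infty)$.*

*Proof.* The $b$-block of the second equation in (2.1) is

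$$b\circ(\dot P-\eta\mu\bar r_b)+s_b\circ\dot b=\gamma\mu e-b\circ s_b .$$

Here $b$ is close to $a^*>0$ and $\dot b=O(\|\dot q\|+\mu)$. By (3.3), $\|\dot P\|\le C\mu(1+\|\dot q\|)$. By (2.4), $\dot W=-\gamma\omega$, so the chain rule gives

$$(D+O(\Delta))\,\dot q=(\dot P;-\gamma\omega)+O(\mu).$$

For small $\delta$ it follows that $\dot q=O(\Delta)$, $\dot P=O(\mu)$, and

$$\dot q=-\gamma D^{-1}(0;\omega)+O(\mu+\|\omega\|^2). \tag{3.10}$$

The quantities $a$, $y$, $\mu$, $\mu\sigma$ and $\mu\sigma u$ are updated linearly. Therefore $a^+=a+\alpha\dot a$, $y^+=y+\alpha\dot y$, and

$$\sigma^+=\sigma+\frac{\alpha}{1-\alpha\eta}\,\dot\sigma,\qquad u^+=u+\frac{\alpha}{1-\alpha\eta}\,\frac{\sigma}{\sigma^+}\,\dot u. \tag{3.11}$$

Since $1-\alpha\eta\ge\gamma$, the point $q^+$ is close to $q^*$, and so $x^+>0$. Moreover, $q^+=q+\alpha\dot q+\lambda\Pi\dot q+O(\alpha^2\Delta^2)$. Taylor's formula yields

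$$\Gamma^+=\Gamma+\alpha\dot\Gamma+\lambda D\Pi\dot q+O(\alpha^2\Delta^2). \tag{3.12}$$

The $W$-block of (3.12) gives (3.6). The $P$-block of $D\Pi\dot q$ is $H\dot u$, which equals $\gamma B\omega+O(\mu+\|\omega\|^2)$ by (3.10). This gives (3.7).

Expanding $\Gamma$ at $(q^*,0)$ and using (3.3), we find $D(q-q^*)=(0;\omega)+O(\mu+p^2)$. Hence (3.10) becomes $\dot q=-\gamma(q-q^*)+O(\mu+p^2)$. Up to an error $O(\alpha(\mu+p^2))$, the step therefore multiplies the $(a,y)$-part of $q-q^*$ by $1-\alpha\gamma$, and the $(u,\sigma)$-part by

$$1-\frac{\alpha\gamma}{1-\alpha\eta}=\frac{1-\alpha}{1-\alpha\eta}\in[0,1-\alpha\gamma].$$

This proves (3.8).

Finally, $P^+/\mu^+=(P+\alpha\dot P+R)/((1-\alpha\eta)\mu)$ differs from its linearization in $\alpha$ by $O(\alpha^2+\|R\|/\mu)$. By (3.2) the same holds for $w_a^+$. Together with (2.4) and (3.6), this gives (3.9). □

*Remark.* The two contraction factors in the proof explain the threshold. The vectors $y$ and $u$ recenter at different speeds. This perturbs $P$ by about $\alpha^2\|B\omega\|$, while positivity requires $P=O(\mu)$. For short steps $\omega$ decays like $\mu^\theta$, so the perturbation dominates when $\theta<1$.

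## 4. Convergence rates.

### 4.1. The case $\rho\le2\bar n$.

**LEMMA 4.1.** *For every $\rho>\bar n$ there is $\delta_1>0$ such that a run that reaches $\Delta\le\delta_1$ afterwards stays in $\Delta\le\delta$. Along such a run, $\Delta/\mu$ is bounded if $\rho<2\bar n$, and is $O(1+\log(\mu^0/\mu))$ if $\rho=2\bar n$. These two bounds depend on the point of entry.*

*Proof.* Let $C_0$ be the constant in (3.8), and put $V=p+2C_0\mu/\eta$. Near $(q^*,0)$, the quantities $V$ and $\Delta$ are within constant factors of each other on $\mathcal M$. If $C_0p\le\gamma/2$, then (3.8) gives $V^+\le(1-c\alpha)V$ with $c=\min\{\gamma,\eta\}/2$. This proves the first claim, and also shows that $\sum_k\alpha_kp_k<\infty$.

For $\gamma\ge\eta$, division of (3.8) by $\mu^+=(1-\alpha\eta)\mu$ gives

$$\frac{p^+}{\mu^+}\le\big(1-\alpha(\gamma-\eta)+C\alpha p\big)\frac p\mu+C\alpha.$$

If $\gamma>\eta$, reduce $\delta_1$ so that $Cp\le(\gamma-\eta)/2$. Then $p/\mu$ stays bounded. If $\gamma=\eta$, the product $\prod_k(1+C\alpha_kp_k)$ is finite, so $p_k/\mu^k=O(1+\sum_{j<k}\alpha_j)$. Finally, $\eta\sum_{j<k}\alpha_j\le\log(\mu^0/\mu^k)$. □

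**THEOREM 4.2.** *Under Assumption 1.1, for every positive start and every sufficiently small $\bar\alpha$, Algorithm 1 has the following properties.*

1. *If $\rho<2\bar n$, or if $g_1,\dots,g_m$ have a common minimizer, then each iteration reduces $\Phi_\rho$ by at least a constant, and $N(\epsilon)=\Theta(\log(1/\epsilon))$.*
2. *If $\rho=2\bar n$, then $N(\epsilon)=O(\log^2(1/\epsilon))$.*

*Both statements hold with $\bar\alpha=1$ if the algorithm is started at a point of $\mathcal M$ with $\Delta\le\delta_1$.*

*Proof.* Choose $\mu_1$ small, and then $\bar\alpha$ small. By (2.5), the first iterate with $\mu\le\mu_1$ has $\Delta\le\delta_1$. This is the only use of the cap. From then on, (3.7) and (3.9) bound the error in (2.6) by $C\alpha^2\Delta/\mu$. By Lemma 4.1, we may apply Lemma 2.2 with $\Lambda=1$ if $\rho<2\bar n$, and with $\Lambda=1+\log(\mu^0/\mu)$ if $\rho=2\bar n$. The logarithmic lower bound holds because $\mu^+\ge\gamma\mu$.

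Suppose now that the constraints have a common minimizer $\bar u$. By (3.3), $\nabla g(u)^Ty=O(\mu)$. Strong convexity gives $u-\bar u=O(\mu)$, and so $\nabla g(u)=O(\mu)$. Differentiating the formula for $P$ and using $\dot P=O(\mu)$ then gives $\dot u=O(\mu)$. Since $P$ is linear in $(\tau,y)$, every term of $d^2P^+/d\alpha^2$ contains a first or second derivative of $u^+$. By (3.11) these are $O(\mu)$. Thus $R=O(\alpha^2\mu)$, and Lemma 2.2 applies with $\Lambda=1$ for every $\rho$. □

### 4.2. The case $\rho>2\bar n$.

For $\chi>0$ and $L>1$, define the relatively open set

$$\mathcal T(\chi,L)=\{(x,s)\in\mathcal M:\ \|B\omega\|>\chi\|\omega\|,\ \ L\mu<\|\omega\|<1/L\}.$$

As $w$ ranges over $\Sigma$, the pair $(\omega_y,\omega_\tau)$ ranges over an open set containing $0$. By Lemma 2.1 and (3.5), if $B\ne0$ and $\chi$ is small, then $\mathcal T(\chi,L)$ is nonempty for every $L$.

The next theorem assumes no line search, no safeguard and no small cap. It also lets $\rho$ vary between iterations.

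**THEOREM 4.3.** *Let Assumption 1.1 hold, let $2\bar n<\rho\le\rho'<\infty$, and let $\chi>0$. There are $L$ and $c>0$ with the following property. Take any run that starts at a point of $\mathcal T(\chi,L)$ with values $\tilde\omega,\tilde\mu$, and whose $k$th step uses a parameter $\rho_k\in[\rho,\rho']$. Then $\sum_k\alpha_k^2<\infty$. For $\epsilon\le\tilde\mu/2$, the run needs at least*

$$c\,\|\tilde\omega\|\,\tilde\mu^{-\theta}\,\epsilon^{-(1-\theta)}$$

*iterations to reach $\mu\le\epsilon$. If $\rho_k=\rho$ for all $k$, then also $\Delta_k\le C\|\tilde\omega\|(\mu^k/\tilde\mu)^\theta$.*

*Proof.* Number the iterates from the given point. Constants in this proof may depend on $\chi$ and $\rho'$, but not on $L$. Let $\gamma_j,\eta_j$ correspond to $\rho_j$, and put

$$\pi_k=\prod_{j<k}(1-\alpha_j\gamma_j),\qquad v^k=\omega^k/\pi_k,\qquad\Omega_k=\pi_k\|\tilde\omega\|.$$

Since $\gamma_j\le\theta\eta_j$ and $\theta<1$, Bernoulli's inequality gives $1-\alpha_j\gamma_j\ge(1-\alpha_j\eta_j)^\theta$. Hence

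$$\|\tilde\omega\|\Big(\frac{\mu^k}{\tilde\mu}\Big)^{\theta}\le\Omega_k<\frac1L,\qquad\frac{\mu^k}{\Omega_k}\le\frac1L\Big(\frac{\mu^k}{\tilde\mu}\Big)^{1-\theta}. \tag{4.1}$$

We first show by induction that, for large $L$,

$$\|v^k-\tilde\omega\|\le\frac{\chi}{2\|B\|}\|\tilde\omega\|. \tag{4.2}$$

Suppose this holds for all indices $j\le k$. Since $\chi<\|B\|$, we have $\|\omega^j\|\le2\Omega_j$. Therefore $\Delta_j\le3\Omega_j\le\delta$ and $\mu^j+\|\omega^j\|^2\le5\Omega_j/L$. With $\xi=B\tilde\omega/\|B\tilde\omega\|$, (4.2) gives $\xi^TB\omega^j\ge\chi\Omega_j/2$. For large $L$, (3.7) now implies

$$\xi^TR_j\ge c\,\alpha_j^2\,\Omega_j. \tag{4.3}$$

The next iterate is positive, so (3.3) and $\dot P=O(\mu)$ give $\|R_j\|\le C\mu^j$. By (4.1) and (4.3),

$$\alpha_j\le CL^{-1/2}(\mu^j/\tilde\mu)^{(1-\theta)/2}.$$

For $0<t\le1$ we have

$$t\,\eta_j\alpha_j(\mu^j)^t\le(\mu^j)^t-(\mu^{j+1})^t. \tag{4.4}$$

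Summing this with $t=(1-\theta)/2$ yields $\sum_{j\le k}\alpha_j^2\le CL^{-1/2}$. By (3.6), $\|v^{j+1}-v^j\|\le C\alpha_j^2\|\tilde\omega\|$. Thus $\|v^{k+1}-\tilde\omega\|\le CL^{-1/2}\|\tilde\omega\|$, which completes the induction for large $L$. It also proves that $\sum_k\alpha_k^2\le C$.

Now let $N$ be the first index with $\mu^N\le\epsilon$, and let $i$ be the last index with $\mu^i\ge2\epsilon$. A step multiplies $\mu$ by at least $\bar n/\rho'$. Hence $c\epsilon\le\mu^j\le C\epsilon$ for $i\le j\le N$, and

$$\tfrac12\le\sum_{i\le j<N}\alpha_j\le C.$$

The remainders telescope:

$$\sum_{i\le j<N}R_j=P^N-P^i-\sum_{i\le j<N}\alpha_j\dot P^j=O(\epsilon).$$

By (4.1) and (4.3), it follows that $\|\tilde\omega\|(\epsilon/\tilde\mu)^\theta\sum_{i\le j<N}\alpha_j^2\le C\epsilon$. The Cauchy–Schwarz inequality gives $(N-i)\sum_{i\le j<N}\alpha_j^2\ge1/4$, and the lower bound follows.

For constant $\rho$ we have $1-\alpha\gamma=(1-\alpha\eta)^\theta(1+O(\alpha^2))$. Since $\sum_k\alpha_k^2\le C$, this gives $\pi_k\le C(\mu^k/\tilde\mu)^\theta$. The last claim follows from $\Delta_k\le3\Omega_k$. □

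**THEOREM 4.4.** *Let Assumption 1.1 hold, let $g_1,\dots,g_m$ have no common minimizer, and let $\rho>2\bar n$. Almost every positive start satisfies $B\omega^0\ne0$. For every such start and every sufficiently small $\bar\alpha$, Algorithm 1 has*

$$N(\epsilon)=\Theta\big(\epsilon^{-(\rho-2\bar n)/(\rho-\bar n)}\big). \tag{4.5}$$

*The lower bound holds for every run with steps at most $\bar\alpha$. From a point of one of the sets $\mathcal T(\chi,L)$ in Theorem 4.3, (4.5) holds for every cap $\bar\alpha\in(0,1]$.*

*Proof.* Suppose first that Algorithm 1 reaches $\mathcal T(\chi,L)$. Theorem 4.3 gives the lower bound, and also $\Delta/\mu=O(\mu^{\theta-1})$. By (3.7) and (3.9), Lemma 2.2 applies with $\Lambda=(\mu^0/\mu)^{1-\theta}$. The sum there is geometric, and the upper bound follows.

Next let $B\omega^0\ne0$. Take $\chi=\|B\omega^0\|/(2\|\omega^0\|)$ and the corresponding $L$. Since $\theta<1$, the values $\mu=\mu_1$ and $\omega=(\mu_1/\mu^0)^\theta\omega^0$ satisfy the strict inequalities defining $\mathcal T(\chi,L)$ when $\mu_1$ is small. By (2.5), for small $\bar\alpha$ the first iterate with $\mu\le\mu_1$ lies in $\mathcal T(\chi,L)$. Algorithm 1 reaches such an iterate, because it reduces $\Phi_\rho$ by a constant while $\mu>\mu_1$.

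It remains to show that the exceptional starts form a null set. The map $T$ in Lemma 2.1 is a diffeomorphism onto an open set, so $(w^0,\mu^0,\bar r)$ are smooth coordinates for the start. For fixed $(\mu^0,\bar r)$ we have $B\ne0$, and $B\omega^0=0$ confines $w^0$ to a proper affine section of $\Sigma$. Fubini's theorem completes the proof. □

### 4.3. The standard starting point.

The usual start $(e,e)$ has $\omega^0=0$, so Theorem 4.4 does not cover it. We show that the second-order errors of the steps can supply the missing deviation.

Let $q_c(\mu)$ describe the central path $w=e$. By (3.2), it solves

$$W=e,\qquad P=\mu(\bar r_a-a^{-1}), \tag{4.6}$$

with the inverse taken componentwise. The Jacobian of this system at $(q^*,0)$ is $D$, so $q_c$ is of class $C^3$ up to $\mu=0$. Let $\hat q=q_c'(0)$, and let $\hat\omega$ be the $W$-block of $D\Pi\hat q$. Neither depends on $\rho$.

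**THEOREM 4.5.** *Let Assumption 1.1 hold, let $(x^0,s^0)=(e,e)$, and suppose that $B\hat\omega\ne0$. For all but finitely many $\rho>2\bar n$, Algorithm 1 satisfies (4.5) for every sufficiently small $\bar\alpha$.*

*Proof.* At a central point, the right side of (2.1) is $\eta$ times a vector independent of $\rho$. A step from that point therefore gives

$$\omega^+=(\alpha\eta)^2E(\mu)+O(\alpha^3),$$

where $E$ is continuous on $(0,1]$ and independent of $\rho$. Here the error bound is uniform on compact subsets of $(0,1]$. On the central path $\dot q=-\eta\mu q_c'(\mu)$, so (3.12) gives $E(\mu)=-\mu\hat\omega+O(\mu^2)$. Consequently

$$I(\theta)=\int_0^1E(\mu)\,\mu^{-\theta-1}\,d\mu$$

is analytic on $(-\infty,1)$, and $(1-\theta)I(\theta)\to-\hat\omega$ as $\theta\to1$. So $BI(\theta)$ has finitely many zeros in $[0,1)$. Fix $\rho>2\bar n$ with $BI(\theta)\ne0$. Write $I=I(\theta)$ and $v=\mu^{-\theta}\omega$.

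Fix a small $\mu_1$, and consider first the iterations with $\mu>\mu_1$. By (2.5), these iterates are within $O(\bar\alpha)$ of the central path. On $[0,\bar\alpha]$ the derivative of the potential is $-(\rho-\bar n)\eta+O(\bar\alpha)$, and the constraints of the line search are inactive. Hence $\alpha=\bar\alpha$ when the cap is small. Each of these steps gives

$$v^+-v=\bar\alpha\eta\,E(\mu)\,\mu^{-\theta-1}(\mu-\mu^+)+O(\bar\alpha^3).$$

There are $O(1/\bar\alpha)$ of them. At the first iterate with $\mu\le\mu_1$, therefore,

$$v=\bar\alpha\eta\Big(\int_{\mu_1}^1E(\mu)\,\mu^{-\theta-1}\,d\mu+o(1)\Big),$$

where $o(1)$ refers to $\bar\alpha\to0$ with $\mu_1$ fixed.

From there on, Lemma 4.1 keeps $\Delta\le\delta$. Lemma 2.2 with $\Lambda=1/\mu$ shows that $\mu\to0$. By (3.6),

$$\|v^+-v\|\le C\alpha^2(\|v\|+\mu^{1-\theta}),$$

with $C$ independent of $\mu_1$. Continue until $\mu^{1-\theta}\le\bar\alpha^2$ for the first time. Over these steps $\sum\alpha^2\le C\bar\alpha\log(1/\bar\alpha)$, and (4.4) gives $\sum\alpha^2\mu^{1-\theta}\le C\bar\alpha\mu_1^{1-\theta}$. The discrete Gronwall inequality shows that $v=O(\bar\alpha)$ throughout. At the last of these iterates,

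$$v=\bar\alpha\eta\big(I+O(\mu_1^{1-\theta})+o(1)\big).$$

Put $\chi=\|BI\|/(2\|I\|)$. Choose $\mu_1$, and then $\bar\alpha$, so small that $\|B\omega\|>\chi\|\omega\|$ at this iterate. Both $\|\omega\|$ and $\mu/\|\omega\|=\mu^{1-\theta}/\|v\|$ are $O(\bar\alpha)$. So the iterate lies in $\mathcal T(\chi,L)$ for small $\bar\alpha$, and the first paragraph of the proof of Theorem 4.4 applies. □

**COROLLARY 4.6.** *Consider the problem*

$$\min\ u\quad\text{s.t.}\quad(u-2)^2-1\le0,\quad(u+2)^2-1\le0.$$

*For all but finitely many $\rho>10$ and every sufficiently small $\bar\alpha$, Algorithm 1 started at $(e,e)$ has $N(\epsilon)=\Theta(\epsilon^{-(\rho-10)/(\rho-5)})$.*

*Proof.* Here $\bar n=5$, $\bar r_b=0$, $\bar r_a=2$, $\bar r_y=(4;4)$ and $\bar r_\tau=-5$. The limit point is $u=0$, $\sigma=4/9$, $a=1$, $y=(3/8;3/8)$. At this point $g=(3;3)$, $A=(-4;4)$ and $H=3/2$. Since $A^Tg=0$, the vector $A$ is an eigenvector of $G$. So $B\omega$ is a positive multiple of $A^T\omega_y$.

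Differentiating (4.6) at $\mu=0$ gives

$$\sigma+H\hat u+A^T\hat y=1,\qquad\hat y=Y^2(g\hat\sigma+\sigma A\hat u).$$

Thus $A^T\hat y=2\hat u$ and $\hat u=10/63$. Finally, $\hat\omega_y=-Y(g\hat\sigma+\sigma A\hat u)$, so $A^T\hat\omega_y=-16\hat u/3\ne0$. Theorem 4.5 applies. □

## 5. Concluding remarks.

The upper limit on $\rho$ in the analysis of Potra and Ye can be removed under SLC [8]. Our results show that the corresponding limit $2\bar n$ returns for the infeasible nonlinear programs studied here. It separates a polylogarithmic iteration count from a power of $1/\epsilon$, and the exponent tends to one as $\rho$ grows. In terms of the centering weight, the safe range is $\gamma\ge1/2$.

The analysis also suggests a different stopping test. At the limit, $\min_u y^Tg(u)=1/\sigma>0$. Every nearby $y$ therefore proves infeasibility, at the cost of one unconstrained minimization, even when $\mu$ has stalled.

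Our theorems concern the split formulation and the theoretical direction. The code described in [8] keeps free variables free. There the estimates $P=O(\mu)$ and $\dot P=O(\mu)$ come from its residual safeguard and its Newton equation, so we expect the same threshold, but we have not proved it. Nor do we claim to explain the particular solver failures reported in [8]. Predictor-corrector directions, uncapped steps far from the limit, and the exact order at $\rho=2\bar n$ remain open.

## REFERENCES

[1] E.D. Andersen and Y. Ye, *A computational study of the homogeneous algorithm for large-scale convex optimization*, Computational Optimization and Applications, 10 (1998), pp. 243–269.

[2] E.D. Andersen and Y. Ye, *On a homogeneous algorithm for the monotone complementarity problem*, Mathematical Programming, 84 (1999), pp. 375–399.

[3] J.F. Bonnans and C.C. Gonzaga, *Convergence of interior point algorithms for the monotone linear complementarity problem*, Mathematics of Operations Research, 21 (1996), pp. 1–25.

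[4] R.H. Byrd, F.E. Curtis, and J. Nocedal, *Infeasibility detection and SQP methods for nonlinear optimization*, SIAM Journal on Optimization, 20 (2010), pp. 2281–2299.

[5] Y.-H. Dai, X.-W. Liu, and J. Sun, *A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs*, Journal of Industrial and Management Optimization, 16 (2020), pp. 1009–1035.

[6] O. Güler, *Existence of interior points and interior paths in nonlinear monotone complementarity problems*, Mathematics of Operations Research, 18 (1993), pp. 128–147.

[7] O. Hinder and Y. Ye, *A one-phase interior point method for nonconvex optimization*, arXiv:1801.03072, 2018.

[8] K.-L. Huang and S. Mehrotra, *Solution of monotone complementarity and general convex programming problems using a modified potential reduction interior point method*, INFORMS Journal on Computing, 29 (2017), doi:10.1287/ijoc.2016.0715. Numbered items are cited from the preprint.

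[9] B. Jansen, C. Roos, T. Terlaky, and A. Yoshise, *Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems*, Mathematical Programming, 78 (1997), pp. 315–345.

[10] N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, PhD thesis, University of London, 1978.

[11] F.A. Potra and Y. Ye, *Interior-point methods for nonlinear complementarity problems*, Journal of Optimization Theory and Applications, 88 (1996), pp. 617–642.

[12] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] J. Stoer and M. Wechs, *Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity*, Mathematical Programming, 83 (1998), pp. 407–423.

[14] R.H. Tütüncü, *Asymptotic behavior of continuous trajectories for primal-dual potential-reduction methods*, SIAM Journal on Optimization, 14 (2003), pp. 402–414.

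[15] S.J. Wright and D. Ralph, *A superlinear infeasible-interior-point algorithm for monotone complementarity problems*, Mathematics of Operations Research, 21 (1996), pp. 815–838.
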